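# Can Visits Replace Patients? Information Bounds for a Latent Gaussian Process Model of Relapsing Disease

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trials for relapsing diseases each patient is assessed many times, and one may hope that extra visits can take the place of extra patients. We study this question for the latent Gaussian process (LGP) model of Xu and Ji (2014). In that model a patient responds whenever a polynomial drug effect plus a squared-exponential or periodic Gaussian process exceeds a threshold. One latent path determines the drug effect, at least up to a constant. We show that, for almost every polynomial, the jitter-free binary record nevertheless carries bounded information, even under continuous observation. The only exception comes from *resonances*, which are pairs of times a whole number of periods apart with equal drug effect. We determine the Hellinger distance of the model up to constants, including the contribution of each resonance. With $n$ patients and visit spacing $\Delta$, the minimax rate is $n^{-1/2}$ for the duration of remission and $n^{-1}+(\Delta/n)^{1/2}$ for a resonance time. The latter rate applies to the time of peak effect when the mean is quadratic. A bounded number of visits per patient attains both rates.

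## 1 Introduction

### 1.1 Background

Xu and Ji (2014) proposed the LGP model for monitoring trials in which remission and relapse alternate. A patient's condition is a process $a(t)=\mu(t)+\tau(t)$, where the polynomial $\mu$ is the drug effect and the Gaussian process $\tau$ is specific to the patient. A visit records only whether $a(t)$, perturbed by a small jitter, exceeds a threshold. Arms are compared through the duration of disease remission (DDR), the time that $\mu$ spends above the threshold. Their consistency theorem omits the jitter and lets the number of patients grow.

We ask the complementary design question. How much can one patient reveal about $\mu$ over a fixed follow-up, if visits are as frequent as we like? The answer depends on how the polynomial mean, the periodic covariance and the threshold interact.

### 1.2 Thresholded Gaussian Processes

Both covariance functions of the LGP model produce analytic paths, so a short piece of a path determines all of it (Stein, 1999). For the squared-exponential covariance, Qaqish et al. (2026) proved that noisy continuous responses from one path estimate all covariance parameters consistently, and found the optimal rates. Bevilacqua and Araya (2026) developed fixed-domain prediction theory for transformed Gaussian fields, and noted that thresholding falls outside their conditions. Hall et al. (2008) studied latent Gaussian models for binary longitudinal data with sparse visits.

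The closest work concerns one-bit measurements in correlated Gaussian noise. The likelihood is an orthant probability, and Stein et al. (2015) and Schlüter et al. (2018) gave tractable *lower* bounds for the Fisher information. The standard upper bound is the information in the unthresholded data, which in our setting diverges as visits become dense. We know of no earlier upper bound for these models that is uniform in the number of visits, and of no earlier treatment of resonances.

Several ideas in our proofs come from elsewhere. Passing from large to small shifts by log-concavity rests on Prékopa (1973) and is in the spirit of Krugova (1997). Counting Gaussian zeros through an analytic extension appears in Basu et al. (2020), and divided differences at zeros appear in Cuzick (1975) and Ancona and Letendre (2021). Discordant pairs are a classical tool for binary panels (Manski, 1987), and Lan et al. (2009) used multistage sampling for a nonregular parameter.

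### 1.3 Motivating Examples

We take two mean functions from the simulated lupus trial of Xu and Ji (2014). Time is in units of ten weeks, follow-up lasts 35 weeks, and we suppose a disease cycle of 3.5 weeks and no jitter.

The first is $\mu(t)=-1.1+t$. Two latent values one cycle apart give the slope exactly. We will see that the exact times of all of a patient's remissions and relapses give only as much information as a bounded number of patients seen twice each.

The second is $\mu(t)=-1.2+3.6t-t^2$, which peaks in week 18. Both $\mu$ and $\tau$ take equal values in weeks 16.25 and 19.75, so every patient has the same outcome at these two visits. If the peak moves by $\epsilon$, a fraction of order $\epsilon$ of the patients become discordant. Detecting the move therefore takes about $1/\epsilon$ patients instead of $1/\epsilon^2$. We will see that such coincidences are the only source of unbounded information.

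Section 2 sets out the model and Section 3 gives the information bounds. Section 4 derives optimal rates and designs, Section 5 examines the jitter, and Section 6 is a short discussion.

## 2 Probability Model

### 2.1 Latent Gaussian Process

We consider one arm, and normalize the threshold to $0$ and the variance of $\tau$ to $1$. Fix $M\ge1$. Let $\mathcal P$ be the real polynomials of degree at most $M$, with norm $\|h\|=\max_{[0,T]}|h|$. For $\mu\in\mathcal P$ let $a=\mu+\tau$, where $\tau$ is a centered Gaussian process with one of the covariances

$$\exp\{-r^2(t-s)^2\},\tag{1}$$

$$\exp\{-r^2\sin^2(\pi(t-s)/\theta)\}.\tag{2}$$

Here $r,\theta>0$ are fixed. Under (2) the paths of $\tau$ have period $\theta$.

A *schedule* is a set $S\subset[0,T]$ of $K\ge1$ visit times. A patient's *record* is

$$e(t)=I\{a(t)+J\eta_t>0\},\qquad t\in S,$$

where $0\le J\le1$ is the jitter and the $\eta_t$ are standard normal, independent of each other and of $\tau$. When $J=0$ we also allow continuous observation, $S=[0,T]$. A schedule is *spread* if it contains $M+1$ visits at mutual distances at least $T/(2M)$.

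Let $P_\mu$ be the law of the record. We measure information by the squared Hellinger distance

$$H^2(\mu,\nu)=\int\big(\sqrt{dP_\mu}-\sqrt{dP_\nu}\big)^2.$$

### 2.2 Resonances

**Definition 1.** Under (2), a *resonance* of $\mu$ is a pair $0\le s<t\le T$ with $t-s\in\theta\mathbb Z$ and $\mu(s)=\mu(t)$. The mean is *regular* if every resonance satisfies $0<s<t<T$ and $\mu'(s)\ne\mu'(t)$, and no two resonances share an endpoint. Under (1), every mean is regular and has no resonances.

There are no resonances if $T<\theta$ or if $\mu$ is strictly monotone. Almost every polynomial is regular. This is clear for $M=1$. For $M\ge2$, a boundary resonance imposes a linear condition on $\mu$. A tangency or a shared endpoint at time $s$ imposes two independent linear conditions, while $s$ ranges over one dimension only.

We fix a regular $\mu_0$ with $R\ge0$ resonances, and a sufficiently small closed ball $U\subset\mathcal P$ around it. By the implicit function theorem, each $\mu\in U$ has exactly $R$ resonances $(s_i(\mu),t_i(\mu))$. They depend smoothly on $\mu$, and each lag $t_i-s_i$ is constant.

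Positive constants $c,C$ may depend on $\mu_0,U,M,T,r,\theta$, and on the integer $p$ where it appears. They never depend on $S$, $J$, the sample size, or $\mu,\nu\in U$.

## 3 Information in One Record

We state three lemmas and then the main theorems. Proofs are in Appendix B.

Write $\tau=\sum_{j\ge1}\xi_j\phi_j$, with independent standard normal $\xi_j$ and the entire functions $\phi_j$ of Appendix A. Let $\mathcal V_d$ be the real span of $\phi_1,\dots,\phi_d$. For $u\in\mathcal V_d$, let $\|u\|_\phi$ be the Euclidean norm of its coefficients. Put

$$B=2+\Big(\sum_j\xi_j^2/j^2\Big)^{1/2},\qquad m=\max_{z\in\mathbb C,\ |z|\le2T}|a(z)|,\qquad \Lambda=2+\log B+\log_+\frac1m.$$

The letter $W$ denotes $\exp(C\Lambda\log\Lambda)$, where $C$ may change from line to line. It absorbs constants and fixed powers of $B$.

The idea is to split a change $h$ in the mean into two parts. One part lies in $\mathcal V_d$ and can be absorbed by finitely many of the $\xi_j$. The other is small compared with $|a|$, so it changes no sign.

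**Definition 2.** For a finite schedule let

$$[f]=\max_{t\in S}\Big|\frac{f(t)}{a(t)}\Big|+\Big\{\sum_{t\in S}\frac{f(t)^2}{a(t)^2}\,e^{-|a(t)|/J}\Big\}^{1/2},$$

omitting the second term if $J=0$. The *cost* of $h$ is the random variable

$$\Gamma(h)=\inf_{d\ge1}\ \inf_{u\in\mathcal V_d}\ d^2B^2\big(\|u\|_\phi+[h-u]\big).$$

**Lemma 1.** *For every finite schedule, with $h=\nu-\mu$,*

$$H^2(\mu,\nu)\le C\,E_\mu\min\{1,\Gamma(h)^2\}+C\,E_\nu\min\{1,\Gamma(h)^2\}.$$

The splitting may depend on the unobserved path in an arbitrary way. This lets us adapt it to the zeros of $a$.

**Lemma 2.** *Let $\mu\in U$.*

*(i) Almost surely there are $N\le C\Lambda$ points $x_j\in[-4T,4T]$ such that $\prod_{j=1}^N|t-x_j|\le W|a(t)|$ on $[0,T]$.*

*(ii) For every $s\in[0,T]$ and measurable $g\ge0$,*

$$E_\mu\{W g(a(s))\}\le C\int g(x)e^{-x^2/4}\,dx,$$

*where $C$ depends on the constant in $W$.*

**Lemma 3.** *Let $\mu\in U$, and let $p\ge1$ be an integer, with $p=1$ if $R\ge1$. Write $\|f\|_*=\max_{|z|\le5T}|f(z)|$. Almost surely the following holds for every entire $f$ that is real on $\mathbb R$ and satisfies $f(s_i)=f(t_i)$ at all resonances of $\mu$. There are $d\le C\Lambda$ and $u\in\mathcal V_d$ with*

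$$\|u\|_\phi\le W\|f\|_*,\qquad |f(t)-u(t)|\le W\|f\|_*\,|a(t)|^p\quad(0\le t\le T).$$

**Theorem 1.** *Suppose $R=0$. For every integer $p\ge1$, every schedule with $K$ visits, and all $\mu,\nu\in U$,*

$$H^2(\mu,\nu)\le C(1+KJ^p)\|\mu-\nu\|^2.$$

*If $J=0$, the bound $C\|\mu-\nu\|^2$ also holds under continuous observation. For every spread schedule, $H^2(\mu,\nu)\ge c\|\mu-\nu\|^2$.*

Thus $M+1$ visits already capture a fixed fraction of the information in the continuous record. With jitter, the information stays bounded as long as $K$ is at most a fixed power of $1/J$.

**Theorem 2.** *Suppose $R\ge1$, and let $\mu,\nu\in U$. Put $\delta_i=|s_i(\mu)-s_i(\nu)|$. Let $\rho_i^-$ and $\rho_i^+$ be the smaller and the larger of the distances from $s_i(\mu)$ and $t_i(\mu)$ to $S$, and read $0/0$ as $0$. If $J=0$, then for every schedule*

$$H^2(\mu,\nu)\le C\Big\{\|\mu-\nu\|^2+\sum_{i=1}^R\frac{\delta_i^2}{\delta_i+\rho_i^-}\Big\}.\tag{3}$$

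*For every $J\in[0,1]$ and every spread schedule,*

$$H^2(\mu,\nu)\ge c\Big\{\|\mu-\nu\|^2+\sum_{i=1}^R\frac{\delta_i^2}{\delta_i+\rho_i^++J}\Big\}.\tag{4}$$

For $J=0$ the bounds match on every sufficiently fine grid whose spacing divides $\theta$. They also match under continuous observation, where

$$H^2(\mu,\nu)\asymp\|\mu-\nu\|^2+\sum_{i=1}^R|s_i(\mu)-s_i(\nu)|.$$

So the information in a direction $h$ is finite exactly when $h(s_i)=h(t_i)$ for all $i$.

## 4 Inference

### 4.1 Optimal Rates and Trial Monitoring

Consider $n$ independent patients. Visits are chosen from $G_\Delta=\Delta\mathbb Z\cap[0,T]$, where $0<\Delta\le T/(2M)$, or from $G_0=[0,T]$. Their number and timing may depend on all outcomes seen so far. For a functional $\psi$, let

$$\mathcal R_n(\psi)=\inf\ \sup_{\mu\in U}E_\mu|\hat\psi-\psi(\mu)|,$$

with the infimum over all such designs and all estimators.

**Theorem 3.** *Let $J=0$. The following hold uniformly in $n$ and $\Delta$.*

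*(a) Let $\psi$ be continuously differentiable on $U$. Suppose its derivative at $\mu_0$ is nonzero in some direction $h$ with $h(s_i)=h(t_i)$ at all resonances of $\mu_0$. Then $\mathcal R_n(\psi)\asymp n^{-1/2}$, with constants depending on $\psi$.*

*(b) For each resonance, $\mathcal R_n(s_i)\asymp n^{-1}+(\Delta/n)^{1/2}$.*

*Both rates are attained with at most $M+3$ visits per patient. If $J>0$, the design for (b) has risk at most $C[n^{-1}+\{(\Delta+J)/n\}^{1/2}]$.*

Part (a) covers the slope of a nonconstant linear mean. It also covers the DDR when $\mu_0$ has zeros in $[0,T]$, all simple and interior. Indeed, the derivative of the DDR in the direction $h=1$ is the sum of $1/|\mu_0'|$ over those zeros.

The same proof shows that a monitoring rule needs a maximum sample size of order $\epsilon^{-2}$ to resolve a DDR difference $\epsilon$ with both error probabilities below $1/4$, however often it sees the patients. Under (2) this particular conclusion also follows from the latent model, because constants belong to $\mathcal V_1$. Under (1) it is due entirely to thresholding.

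For $M=2$, the midpoint of any resonance is the vertex of $\mu$. Part (b) then gives the optimal rate for the time of peak effect.

### 4.2 Unknown Period

Under continuous observation the rate $1/n$ requires no knowledge of $r$, $\theta$ or $M$, apart from a lower bound $0<\theta_0\le\theta$. Call $(x,y)\in[0,T]^2$ *unanimous* if $y-x\ge\theta_0$ and each of the $n$ patients has $e(x)=e(y)$.

**Theorem 4.** *Let $J=0$, $R\ge1$ and $\mu\in U$. Every resonance is unanimous. For $b\ge1$, the probability that some unanimous pair lies farther than $b/n$ from all resonances is at most $Ce^{-cb}$. The constants may also depend on $\theta_0$.*

For a quadratic drug effect, the midpoint of any unanimous pair therefore estimates the peak at the optimal rate.

## 5 Sensitivity to the Jitter

The jitter is usually regarded as a numerical convenience. The next result shows that it changes the limit of dense visits, so the dependence on $K$ in Theorem 1 cannot be removed when $J>0$.

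**Proposition 1.** *Let $J>0$, and let one patient be seen at all rational times in $[0,T]$. Almost surely the record determines the latent path. The latent path determines $\mu$ under (1), and determines $\mu$ up to an additive constant under (2).*

## 6 Discussion

For regular means without jitter, visits cannot replace patients except in locating resonances. Even there, a few well-placed visits do as well as continuous observation, up to a constant factor. The fast rate relies on exact periodicity, so it is also a warning: the model permits a precision about the time of peak effect that comes from the covariance assumption.

Our constants are not explicit. Theorems 1–3 treat the covariance as known, although the lower bounds on risk remain valid when it is unknown. We have not proved a counterpart of (3) for $J>0$, and we do not cover irregular means, such as a constant mean under (2) with $T\ge\theta$.

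## Appendix A: Series Expansions

Under (1) take $\phi_{j+1}(t)=e^{-r^2t^2}(\sqrt2\,rt)^j/\sqrt{j!}$ for $j\ge0$.

Under (2) put $\omega=2\pi/\theta$. The covariance at lag $t$ is $e^{-r^2/2}\exp\{(r^2/2)\cos\omega t\}$. Its Fourier coefficients are

$$b_k=e^{-r^2/2}\sum_{l\ge0}\frac{(r^2/4)^{2l+k}}{l!\,(l+k)!}\asymp\frac{(r^2/4)^k}{k!},\qquad k\ge0.$$

Take the functions $\sqrt{b_0}$, $\sqrt{2b_k}\cos k\omega t$ and $\sqrt{2b_k}\sin k\omega t$, in order of frequency.

In both cases $\sum_j\phi_j(t)^2=1$ for real $t$, and $\sum_jj^2\sup_D|\phi_j|^2<\infty$ for every disc $D$. By the Cauchy–Schwarz inequality, $a$ is entire and

$$|\tau|+|a|\le CB\quad\text{on any fixed disc.}\tag{5}$$

Let $P$ be a polynomial of degree at most $N$ whose coefficients have modulus at most $A$. Set $u(t)=e^{-r^2t^2}P(t)$ under (1), with $P$ real, and $u(t)=\operatorname{Re}P(e^{\mathrm i\omega t})$ under (2). The formulas for $\phi_j$ give

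$$u\in\mathcal V_{2N+1},\qquad\|u\|_\phi\le A\exp\{C(N+1)\log(N+2)\}.\tag{6}$$

## Appendix B: Proofs of Lemmas and Main Theorems

The standard results (C1)–(C4) are stated in Appendix C. We write $\Phi$ for the standard normal distribution function.

### B.1: Proof of Lemma 1

Assume $h$ is not identically zero on $S$, since otherwise $H=0$. Code the record as $\sigma\in\{-1,1\}^S$. Its probability given $a$ is

$$\ell_\sigma(a)=\prod_{t\in S}\Phi(\sigma_ta(t)/J),$$

or $\prod_tI\{\sigma_ta(t)>0\}$ if $J=0$. This is log-concave in $a$. By (C1), $\pi_\sigma(\lambda)=E\,\ell_\sigma(\mu+\lambda h+\tau)$ is log-concave in $\lambda$. We work under $\mu$.

*Step 1: choosing a splitting.* Fix $\alpha>0$. Searching over rational coefficients, choose $d$ and $u\in\mathcal V_d$ measurably in $\xi$ so that

$$\epsilon:=\|u\|_\phi+[h-u]>0\qquad\text{satisfies}\qquad d^2B^2\epsilon\le\Gamma(h)+\alpha.$$

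For the observed $\sigma$ put

$$Z=\log_+\frac{\ell_\sigma(a)}{\ell_\sigma\big(a+(h-u)/(2\epsilon)\big)}.$$

We claim that $E(Z^2\mid\xi)\le C$. The perturbed value at $t\in S$ is $a(t)(1+w_t)$ with $|w_t|\le1/2$. Hence $Z=0$ if $J=0$.

If $J>0$, let $y_t=a(t)/J$, so that $\sum_tw_t^2e^{-|y_t|}\le1/4$. Let

$$z_t(w)=\log\Phi(\sigma_ty_t)-\log\Phi\{\sigma_ty_t(1+w)\}.$$

On $|w|\le1/2$, the first two derivatives of $z_t$ are bounded by $Ce^{-|y_t|}$ if $\sigma_ty_t>0$. Otherwise they are bounded by $C(1+y_t^2)$, and that case has conditional probability at most $e^{-y_t^2/2}$. Also $E\{z_t'(0)\mid\xi\}=0$. Taylor's formula gives

$$\big|E\{z_t(w_t)\mid\xi\}\big|+E\{z_t(w_t)^2\mid\xi\}\le Cw_t^2e^{-|y_t|}.$$

The $z_t(w_t)$ are conditionally independent and $Z$ is the positive part of their sum. This proves the claim.

Put $L=\lceil d^2B^2+Z\rceil$ and $V=L\epsilon$. Since $V\le(2+Z)(\Gamma(h)+\alpha)$,

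$$E\min(1,V^2)\le C\,E\min\{1,(\Gamma(h)+\alpha)^2\}.\tag{7}$$

*Step 2: a large shift.* Fix $\sigma$ with $\pi_\sigma(0)>0$. Let $v>0$ be a median of $V$ given the record $\sigma$. We have $d\le L$ and $\sum_ll4^{-l}<1/2$. So there are integers $k\le l$ with

$$\Pr(V\le v,\ L=l,\ d=k\mid\sigma)\ge4^{-l}.$$

Let $A$ be the set of $\xi$ for which $\ell_\sigma(a)>0$ and these three conditions hold with this $\sigma$. Put $\lambda=l/(2v)$. On $A$ we have $\lambda\le1/(2\epsilon)$. Therefore $\|\lambda u\|_\phi\le1/2$ and, by log-concavity,

$$\ell_\sigma\big(a+\lambda(h-u)\big)\ge e^{-Z}\ell_\sigma(a)\ge e^{-l}\ell_\sigma(a).$$

Write $\xi=(x,\xi')$ with $x\in\mathbb R^k$. Fix $\xi'$ and let $A'$ be the corresponding section of $A$. With $\varphi_k$ the standard normal density on $\mathbb R^k$, the function

$$F(\beta,x)=\varphi_k(x)\,\ell_\sigma(\mu+\beta h+\tau_{x,\xi'})$$

is jointly log-concave. For $x\in A'$ we have $|x|^2\le k^2B^2\le l$. Identifying $u$ with its coefficient vector, we get $\varphi_k(x-\lambda u)\ge e^{-l}\varphi_k(x)$. Consequently

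$$\sup_yF(\lambda,y)\ge e^{-2l}F(0,x)\qquad\text{for every }x\in A'.$$

For any fixed $y\in\mathbb R^k$,

$$\int F(\lambda/2,x)\,dx=2^{-k}\int F\Big(\frac\lambda2,\frac{x+y}2\Big)dx\ge2^{-k}\sqrt{F(\lambda,y)}\int_{A'}\sqrt{F(0,x)}\,dx.$$

The supremum over $y$ of the right side is at least $2^{-k}e^{-l}\int_{A'}F(0,x)\,dx$. Integrating over $\xi'$ gives

$$\pi_\sigma\big(l/(4v)\big)\ge2^{-l}e^{-l}4^{-l}\pi_\sigma(0)\ge e^{-4l}\pi_\sigma(0).$$

*Step 3: the actual shift.* If $v\le1/4$, then $l/(4v)\ge1$, and log-concavity yields $\pi_\sigma(1)\ge e^{-16v}\pi_\sigma(0)$. So for every value of $v$,

$$\Big(\sqrt{\pi_\sigma(0)}-\sqrt{\pi_\sigma(1)}\Big)_+^2\le\pi_\sigma(0)\min(1,64v^2)\le2\pi_\sigma(0)\,E\{\min(1,64V^2)\mid\sigma\}.$$

Sum over $\sigma$, apply (7), and let $\alpha\to0$. Exchanging $\mu$ and $\nu$ bounds the remaining terms of $H^2$, since $\Gamma(-h)=\Gamma(h)$. ∎

### B.2: Proof of Lemma 2

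(i) Let $\zeta_1,\dots,\zeta_N$ be the zeros of $a$ in $|z|\le4T$, with multiplicity. Write

$$a(z)=b(z)\prod_j\frac{z-\zeta_j}{6T}.$$

Each factor has modulus at most $1$ on $|z|\le2T$, and at least $2$ on $|z|=16T$. By (5) and the maximum principle,

$$m\le\max_{|z|\le2T}|b|\le\max_{|z|\le16T}|b|\le2^{-N}C_0B$$

for a constant $C_0\ge1$. Hence $N\le C\Lambda$.

The function $\log(C_0B/|b|)$ is nonnegative and harmonic in $|z|<4T$. By Harnack's inequality its values on $|z|\le2T$ differ by a factor of at most $9$. It is therefore at most $9\log(C_0B/m)$ there, and $|b|\ge e^{-C\Lambda}$ on $[0,T]$. Take $x_j=\operatorname{Re}\zeta_j$.

(ii) Let $X_j=a^{(j)}(s)/j!$. For $j\ge1$ define $u_j(t)=(t-s)^je^{r^2(s^2-t^2)}$ under (1), and $u_j(t)=\{\omega^{-1}\sin\omega(t-s)\}^j$ under (2). Then $u_j(t)=(t-s)^j+O(|t-s|^{j+1})$, and (6) gives $\|u_j\|_\phi\le e^{Cj\log(j+1)}$.

Write $u_j=\sum_k\beta_k\phi_k$. The variable $\sum_k\beta_k\xi_k$ is uncorrelated with $X_0,\dots,X_{j-1}$ and has covariance $1$ with $X_j$. Hence

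$$\operatorname{Var}(X_j\mid X_0,\dots,X_{j-1})\ge\|u_j\|_\phi^{-2}.$$

Cauchy's estimate gives $|X_j|\le mT^{-j}$. Conditioning successively, for every $q\ge1$,

$$\Pr(m\le e^{-y}\mid X_0)\le\prod_{j=1}^qe^{-y}T^{-j}\|u_j\|_\phi\le\exp\{-qy+Cq^2\log(q+1)\}.$$

For $y\ge1$ and $q=\lceil\sqrt y\rceil$, this is at most $C\exp(-y^{3/2}/2)$. Thus

$$E\big[\exp\{2(\log_+m^{-1})^{4/3}\}\mid X_0\big]\le C.$$

Next let $B^\circ$ be defined like $B$ from $\xi_j^\circ=\xi_j-\tau(s)\phi_j(s)$. It is independent of $X_0$, and $|B-B^\circ|\le|\tau(s)|$. Since $E\exp\{\sum_j\xi_j^2/(4j^2)\}<\infty$, both $B$ and $B^\circ$ have exponential moments of all orders, uniformly in $s$. So $E(e^{2B}\mid X_0=x)\le Ce^{2|x|}$.

Finally, $W\le C\exp\{B+(\log_+m^{-1})^{4/3}\}$. The Cauchy–Schwarz inequality gives $E(W\mid X_0=x)\le Ce^{|x|}$. Multiplying by the $N(\mu(s),1)$ density proves (ii). ∎

### B.3: Proof of Lemma 3

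Normalize $\|f\|_*=1$. Repeat each point of Lemma 2(i) $p$ times and relabel, so that

$$N\le C\Lambda,\qquad\prod_{j=1}^N|t-x_j|\le W|a(t)|^p\quad\text{on }[0,T].\tag{8}$$

If $N=0$, take $u=0$. Assume from now on that $N\ge1$.

*Covariance (1).* By Cauchy's estimate, the divided differences of order $j$ of $F(t)=e^{r^2t^2}f(t)$ at points of $[-4T,4T]$ are bounded by $CT^{-j}$. Let $P$ be the Newton interpolant of $F$ at $x_1,\dots,x_N$. Its coefficients are bounded by $C^N$, and $|F-P|\le C^N\prod_j|t-x_j|$ on $[0,T]$. Take $u=e^{-r^2t^2}P$ and apply (6) and (8).

*Covariance (2), local construction.* We first replace $f$ by a periodic function. Fix $x_0\in\mathbb R$. Let $\mathcal K=\{k\in\mathbb Z:x_0+k\theta\in[0,T]\}$, and write $\mu^k(z)=\mu(z+k\theta)$ and $f^k(z)=f(z+k\theta)$.

Choose a closed complex disc $D$ centered at $x_0$, of radius less than $\min(T,\theta/2)$, small enough that:

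- for real $x\in D$, the condition $x+k\theta\in[0,T]$ implies $k\in\mathcal K$;
- for distinct $k,l\in\mathcal K$, the polynomial $\mu_0^k-\mu_0^l$ has no zero in $D\setminus\{x_0\}$.

The second requirement can be met because a zero at $x_0$ is a resonance, and hence is simple.

For $U$ small, $|\mu^k-\mu^l|\ge c$ on $\partial D$. By Rouché's theorem, $\mu^k-\mu^l$ has at most one zero in $D$. Such a zero is simple and corresponds to a resonance of $\mu$. The pairs $\{k,l\}$ that have a zero are disjoint, because no two resonances of $\mu_0$ share an endpoint.

Let $Q(x)=1-(1-x^p)^p$, and define

$$G(z,y)=\sum_{k\in\mathcal K}f^k(z)\,Q\Big(\prod_{l\in\mathcal K\setminus\{k\}}\frac{y-\mu^l(z)}{\mu^k(z)-\mu^l(z)}\Big).$$

If $R=0$, this has no poles in $D$. If $R\ge1$, then $Q(x)=x$. At a zero of $\mu^k-\mu^l$ we have $f^k=f^l$, so the residues of terms $k$ and $l$ cancel. In both cases $G$ is a polynomial in $y$ of bounded degree with coefficients analytic on $D$. The coefficients are bounded by $C$ on $\partial D$, and hence on $D$.

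Now $Q$ vanishes to order $p$ at $0$, and $Q-1$ vanishes to order $p$ at $1$. So $(y-\mu^k(z))^p$ divides $G(z,y)-f^k(z)$. Since $\tau(x)+\mu^k(x)=a(x+k\theta)$, it follows that

$$|G(x,-\tau(x))-f(x+k\theta)|\le CB^C|a(x+k\theta)|^p\qquad(x\in D\cap\mathbb R,\ k\in\mathcal K).$$

Also $|G(z,-\tau(z))|\le CB^C$ on $D$.

*Gluing.* Cover $\mathbb R/\theta\mathbb Z$ by the real parts of finitely many such discs, shrunk to half their radii. Combine the functions $G(x,-\tau(x))$ with a partition of unity from (C4). By Cauchy's estimate and Leibniz's rule, the resulting real $\theta$-periodic function $F$ satisfies

$$|F-f|\le W|a|^p\ \text{ on }[0,T],\qquad\sup|F^{(j)}|\le C^{j+1}(j!)^2B^C\quad(j\ge0).$$

Write $F(t)=\sum_{k\in\mathbb Z}c_kz^k$ with $z=e^{\mathrm i\omega t}$. Integrating by parts $N+2$ times gives

$$A:=\sum_k|c_k|(1+|k|)^N\le W.$$

*Interpolation.* Up to sign, a divided difference of order $j$ of $z^k$ is a sum of Laurent monomials in the nodes. There are $\binom kj$ of them if $k\ge0$, and $\binom{|k|+j-1}{j}$ if $k<0$. For nodes on the unit circle, its modulus is therefore at most $(1+|k|)^j$.

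Apply Newton's formula at the nodes $z_j=e^{\mathrm i\omega x_j}$ to each $z^k$, and sum over $k$. We obtain a polynomial $P$ of degree less than $N$, with coefficients bounded by $2^NA$, such that

$$|F(t)-P(e^{\mathrm i\omega t})|\le A\prod_j|z-z_j|\le A\,\omega^N\prod_j|t-x_j|.$$

Take $u=\operatorname{Re}P(e^{\mathrm i\omega t})$ and apply (6) and (8). ∎

### B.4: Proof of Theorem 1

Let $h=\nu-\mu$. As $\mathcal P$ is finite-dimensional, $\|h\|_*\le C\|h\|$. Lemma 3 with $f=h$ gives

$$\Gamma(h)^2\le W\|h\|^2\Big\{1+\sum_{t\in S}|a(t)|^{2p-2}e^{-|a(t)|/J}\Big\},$$

where the sum is absent if $J=0$. By Lemma 2(ii), the expectation under either mean is at most $C\|h\|^2(1+KJ^{2p-1})$. Since $J^{2p-1}\le J^p$, Lemma 1 proves the upper bound for finite schedules.

By (C3), the continuous record is almost surely determined by its values at rational times. By martingale convergence, its Hellinger distance is the limit of the distances along finite sets increasing to the rationals. So the bound extends to $S=[0,T]$.

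For the lower bound put $\Phi_J(x)=\Phi(x/\sqrt{1+J^2})$. Then $E_\mu e(t)=\Phi_J(\mu(t))$, so (C2) gives $H\ge c|h(t)|$ for each $t\in S$. On a spread schedule, Lagrange interpolation yields

$$H(\mu,\nu)\ge c\|h\|.\tag{9}$$

This last argument holds for any $R$. ∎

### B.5: Proof of Theorem 2

*Upper bound.* As in B.4, it suffices to treat finite $S$. Work under $\mu$ and put $h=\nu-\mu$. Let $X_i=a(s_i)=a(t_i)$, which is almost surely nonzero. We first construct entire functions $f_i$, real on $\mathbb R$, such that

$$f_i(t_j)-f_i(s_j)=I\{i=j\},\qquad\|f_i\|_*+[f_i]\le\frac{CB^2}{|X_i|+\rho_i^-}.\tag{10}$$

Fix $i$ and write $\rho=\rho_i^-$, so that $\rho\le T$. By periodicity, $a'(t_i)-a'(s_i)=\mu'(t_i)-\mu'(s_i)$. So one endpoint $x\in\{s_i,t_i\}$ has $|a'(x)|\ge\gamma$, for a constant $\gamma>0$. Also $|a''|\le C_1B$ on $[-T,2T]$, by (5). Choose $c_1>0$ so small that $|X_i|\le c_1\rho/B$ implies

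$$2|X_i|/\gamma\le\min\{\rho/2,\ \gamma/(2C_1B)\}.$$

Suppose first that $|X_i|\le c_1\rho/B$. Then $|a'|\ge\gamma/2$ within distance $2|X_i|/\gamma$ of $x$, and $a$ has a real zero $\zeta$ in that interval. Put $q(t)=a(t)/(t-\zeta)$. Then $|q(x)|\ge\gamma/2$, $\|q\|_*\le CB$, and $|q|\le2|a|/\rho$ on $S$.

If instead $|X_i|>c_1\rho/B$, put $q=a$. Then $|q(x)|\ge c(|X_i|+\rho)/B$.

Let $P$ be the Lagrange polynomial that equals $1$ at $x$ and $0$ at the other $2R-1$ resonance endpoints. These endpoints are uniformly separated, so $\|P\|_*\le C$. In both cases $f_i=\pm Pq/q(x)$, with the appropriate sign, satisfies (10).

Let $D_i=h(t_i)-h(s_i)=\nu(t_i)-\nu(s_i)$. The same difference of $\nu$ vanishes at its own resonance, so $|D_i|\le C\delta_i$. Lemma 3 applies to $f=h-\sum_iD_if_i$. With the resulting $u$ we have $h-u=(f-u)+\sum_iD_if_i$, and therefore

$$\Gamma(h)\le W\Big\{\|h\|+\sum_i\frac{\delta_i}{|X_i|+\rho_i^-}\Big\}.$$

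Since $W\ge1$, we have $\min(1,W^2y)\le W^2\min(1,y)$. Lemma 2(ii) now gives

$$E_\mu\min\{1,\Gamma(h)^2\}\le C\|h\|^2+C\sum_i\int\min\Big\{1,\frac{\delta_i^2}{(|x|+\rho_i^-)^2}\Big\}dx.$$

The $i$th integrand is at most $4\delta_i^2/(|x|+\delta_i+\rho_i^-)^2$, so its integral is at most $8\delta_i^2/(\delta_i+\rho_i^-)$.

Under $\nu$, the distance $\rho_i^-$ changes by at most $\delta_i$. This changes $\delta_i+\rho_i^-$ by a factor of at most $2$. Lemma 1 proves (3).

*Lower bound.* Fix a resonance $(s,t)$ of $\mu$ and drop its index. For visits $x,y$, put $Y=e(y)-e(x)$ and $\rho=|x-s|+|y-t|$. We claim that

$$E_\mu Y^2\le C(\rho+J),\tag{11}$$

$$E_\nu Y-E_\mu Y=-\kappa(\mu)\{s(\nu)-s(\mu)\}+O\big((\delta+\rho)\|h\|\big).\tag{12}$$

Here $\kappa(\mu)=\Phi_J'(\mu(s))\{\mu'(t)-\mu'(s)\}$, and $|\kappa|\ge c$ on $U$.

For (11), let $X=a(x)+J\eta_x$ and $D=a(y)+J\eta_y-X$. Since $a(s)=a(t)$, we have $(ED^2)^{1/2}\le C(\rho+J)$. Write $D=\beta X+D'$ with $D'$ independent of $X$. Then $|\beta|+E|D'|\le C(\rho+J)$, so (11) is trivial if $|\beta|>1/2$. Otherwise $Y\ne0$ implies $|X|\le|D|$, and hence $|X|\le2|D'|$. This has probability at most $CE|D'|$.

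For (12), the function $\Phi_J\circ\nu-\Phi_J\circ\mu$ has derivative $O(\|h\|)$ on $[0,T]$. Since $\mu(s)=\mu(t)$,

$$E_\nu Y-E_\mu Y=\Phi_J(\nu(t))-\Phi_J(\nu(s))+O(\rho\|h\|).$$

The mean value theorem and $\delta\le C\|h\|$ give

$$\nu(t)-\nu(s)=\{\mu'(t)-\mu'(s)+O(\|h\|)\}\{s(\mu)-s(\nu)\}.$$

Applying the mean value theorem to $\Phi_J$ proves (12).

Now take $x,y\in S$ nearest to $s,t$, so that $\rho\le2\rho^+$. By (11) for $\nu$, we have $E_\nu Y^2\le C(\delta+\rho+J)$. The Cauchy–Schwarz inequality gives

$$(E_\nu Y-E_\mu Y)^2\le2H^2\,(E_\mu Y^2+E_\nu Y^2).$$

Combining this with (12),

$$\delta^2\le CH^2(\delta+\rho^++J)+C(\delta+\rho^+)^2\|h\|^2.$$

Divide by $\delta+\rho^++J$, use (9), and sum over the resonances to obtain (4). ∎

### B.6: Proof of Theorem 3

*Lower bounds.* The data from any design are a possibly randomized function of the $n$ complete records on $G_\Delta$. So we may apply (C2) with $S=G_\Delta$.

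For (a), take $\nu=\mu_0+cn^{-1/2}h$ with $c$ small. Its resonances are those of $\mu_0$. Theorem 1 or (3) gives $H^2\le1/(4n)$, while $|\psi(\nu)-\psi(\mu_0)|\ge c'n^{-1/2}$.

For (b), consider the means $\mu_\beta(t)=\mu_0(t)+\beta t$, which lie in $U$ for $|\beta|\le2\beta_0$, say. Along this line,

$$\frac{ds_j}{d\beta}=\frac{dt_j}{d\beta}=-\frac{t_j-s_j}{\mu_\beta'(t_j)-\mu_\beta'(s_j)},$$

and this is bounded away from zero and infinity in modulus.

If $\Delta>0$, the grid has at most $2T/\Delta$ points. So the set of $\beta\in[-\beta_0,\beta_0]$ that put some endpoint within $c_2\Delta$ of the grid has measure at most $Cc_2$. For a small constant $c_2$ we can therefore choose $\beta$ with all $\rho_j^-\ge c_2\Delta$. If $\Delta=0$, take $\beta=0$.

Let $\epsilon=c_3\{n^{-1}+(\Delta/n)^{1/2}\}$. For $c_3$ small, (3) gives

$$H^2(\mu_\beta,\mu_{\beta+\epsilon})\le\frac{C\epsilon^2}{\epsilon+\Delta}\le\frac1{4n}.$$

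The two values of $s_i$ differ by at least $c\epsilon$, as required.

*Upper bounds.* We allow any $J\in[0,1]$. Use $M+1$ anchor visits, namely the grid points at or just before $jT/M$ for $j=0,\dots,M$. They form a spread schedule.

From $n'$ patients, let $\tilde\mu\in U$ minimize the sum over the anchors of $\{\bar e(t)-\Phi_J(\tilde\mu(t))\}^2$, where the bar denotes a sample mean. The triangle inequality and Lagrange interpolation give $E\|\tilde\mu-\mu\|^2\le C/n'$. With $n'=n$, the estimator $\psi(\tilde\mu)$ proves (a).

For (b), write $s=s_i$, and let $\lambda=t_i-s_i$ be the constant lag. Start from $\hat s_0=s(\mu_0)$. At stage $k\ge1$, enroll $2^k$ new patients. See them at the anchors and at the points $x,y\in G_\Delta$ nearest to $\hat s_{k-1}$ and $\hat s_{k-1}+\lambda$. From these patients compute $\tilde\mu$ and the mean $\bar Y$ of $e(y)-e(x)$, and set

$$\hat s_k=s(\tilde\mu)-\frac{\bar Y-E_{\tilde\mu}Y}{\kappa(\tilde\mu)}.$$

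Let $\rho=|x-s(\mu)|+|y-s(\mu)-\lambda|$. Then $\rho\le2T$ and $\rho\le4|\hat s_{k-1}-s(\mu)|+2\Delta$. Applying (12) to the pair $(\tilde\mu,\mu)$ gives

$$|\hat s_k-s(\mu)|\le C\big\{|\bar Y-E_\mu Y|+\|\tilde\mu-\mu\|^2+\rho\|\tilde\mu-\mu\|\big\}.$$

Put $\epsilon_k=E|\hat s_k-s(\mu)|$ and $v_k=2^{-k}+\{2^{-k}(\Delta+J)\}^{1/2}$. Condition on the earlier stages, use (11), and then apply Jensen's inequality. This gives

$$\epsilon_k\le C\big\{2^{-k/2}(\epsilon_{k-1}+\Delta+J)^{1/2}+2^{-k}\big\}\le\tfrac14\epsilon_{k-1}+C'v_k.$$

Since $v_{k-1}\le2v_k$, induction yields $\epsilon_k\le C''v_k$. Stop at $k=\max(0,\lfloor\log_2n\rfloor-1)$. This uses at most $n$ patients, and $2^k\ge n/4$. ∎

### B.7: Proof of Theorem 4

Resonances are unanimous because $a(s_i)=a(t_i)$. Let $\Omega=\{(x,y)\in[0,T]^2:y-x\ge\theta_0\}$. For $(x,y)\in\Omega$, let $\pi=\Pr\{e(x)\ne e(y)\}$. First,

$$\pi\ge|\Phi(\mu(y))-\Phi(\mu(x))|\ge c|\mu(y)-\mu(x)|.$$

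Replacing $\mu(y)$ by $\mu(x)$ therefore changes $e(y)$ with probability at most $\pi$. The variables $A=\{\tau(x)+\tau(y)\}/2$ and $D=\{\tau(y)-\tau(x)\}/2$ are independent, with $1/2\le\operatorname{Var}A\le1$ and $\operatorname{Var}D\le1$. Hence

$$2\pi\ge\Pr\{|\mu(x)+A|<|D|\}\ge c(\operatorname{Var}D)^{1/2}\ge c'\operatorname{dist}(y-x,\theta\mathbb Z).$$

On $\Omega$, these two lower bounds vanish together only at resonances. There the map $(x,y)\mapsto(\mu(y)-\mu(x),\,y-x)$ has nonzero Jacobian $\mu'(t_i)-\mu'(s_i)$. The inverse function theorem and compactness give, uniformly on $U\times\Omega$,

$$\pi\ge c_1\operatorname{dist}\big((x,y),\{\text{resonances}\}\big).$$

By (C3), the outcome changes within a given interval of length $l$ with probability at most $Cl$. Cover the points of $\Omega$ at distance between $w$ and $2w$ from the resonances by squares of side $c_2w$, centered at such points. For a fixed small $c_2$, a bounded number of squares suffices.

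A patient is discordant at every point of $\Omega$ in a given square with probability at least $c_1w-Cc_2w\ge c_1w/2$. So the square contains a unanimous pair with probability at most $e^{-c_1nw/2}$. Summing over the squares and over $w=2^kb/n$, $k\ge0$, gives the bound $Ce^{-cb}$. ∎

### B.8: Proof of Proposition 1

For each rational $t\in[0,T]$, choose distinct rational visits $x_k\to t$. Given $a$, the $e(x_k)$ are independent, so their averages converge almost surely to $\Phi(a(t)/J)$. This determines the entire function $a$.

Under (2), $a(t+\theta)-a(t)=\mu(t+\theta)-\mu(t)$, which determines a polynomial up to a constant. Under (1), the covariance tends to zero, so $\tau$ is ergodic. Then $\mu$ is almost surely the only polynomial for which $x^{-1}\int_0^x(a-\mu)\to0$ as $x\to\infty$. ∎

## Appendix C: Results Used

**(C1)** (Prékopa, 1973.) If $F(x,y)\ge0$ is log-concave on $\mathbb R^k\times\mathbb R^l$, then $\int F(x,y)\,dy$ is log-concave in $x$.

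**(C2)** (Le Cam's method; Tsybakov, 2009, Chapter 2.) Total variation distance is at most $H$, and $H^2$ is subadditive over products. Consequently, if $H^2(\mu,\nu)\le1/(4n)$, any estimator of $\psi$ from $n$ independent records has mean absolute error at least $|\psi(\mu)-\psi(\nu)|/4$ under $\mu$ or under $\nu$.

**(C3)** (Bulinskaya's lemma and Rice's formula; Azaïs and Wschebor, 2009.) Almost surely the zeros of $a$ in $[0,T]$ are simple. Their expected number in an interval $I$ is $\int_I\Phi'(\mu(t))\,E|a'(t)|\,dt$.

**(C4)** (Gevrey cutoffs; Rodino, 1993.) Every finite cover of a circle by open arcs has a subordinate smooth partition of unity whose members satisfy $\sup|\chi^{(j)}|\le C^{j+1}(j!)^2$ for all $j\ge0$.
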